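\documentclass[a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Consensus Criteria for\\ Heterogeneous Belief Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye, Liu, Wang, Anderson and Cao studied networks whose members average
their opinions on several topics and then apply a personal logic matrix.
The influence matrix is row-stochastic and irreducible, the logic matrices
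have absolute row sums equal to one, and all diagonal entries are positive.
They proved that opinions converge exponentially fast, that irreducible
logic matrices produce a consensus on each topic, and that a dependent
group of topics whose inputs reach a consensus does so too exactly when a
certain linear system is solvable. We derive all three statements from one
elementary lemma about the entries of largest modulus of a vector. The
proof uses no theorem on the Altafini model, no Perron--Frobenius theory,
no signed cycles and no induction over blocks. It also extends the results
to logic matrices with different zero patterns, once irreducibility and
structural balance are understood jointly over the population.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{any} models of \emph{opinion dynamics} descend from the
DeGroot model \cite{degroot}, in which individuals repeatedly average the
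opinions around them. On a strongly connected network with positive
self-weights, averaging ends in agreement, so lasting disagreement needs a
further mechanism. Attachment to initial opinions supplies one in the
Friedkin--Johnsen model \cite{fj}, and antagonism supplies another in the
Altafini model \cite{altafini}.

The models of \cite{parsegov,friedkin} treat several topics at once, with
a \emph{logic matrix} recording how a position on one topic bears on the
others. Ye, Liu, Wang, Anderson and Cao \cite{ye}, following the triangular
case in \cite{yecdc}, showed that differences between logic matrices are
themselves enough to sustain disagreement. Their main result comes in three
parts: convergence \cite[Theorem~2]{ye}, consensus for irreducible logic
matrices \cite[Theorem~3]{ye}, and a consensus test for topics that depend
on already agreed topics \cite[Theorems~4 and~5]{ye}.

The proof in \cite{ye} views the system as an Altafini model with one node
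for each individual and topic. Connectivity of this large graph comes from
primitivity of a Kronecker product, and its structural balance is decided
by following signs around cycles. Two theorems of Liu, Chen, Ba\c{s}ar and
Belabbas \cite{liu}, whose analysis lifts the graph to one of twice the
size, then settle the irreducible case. The reducible case takes an
induction over blocks, a spectral bound for substochastic matrices, and
calculations with block inverses. We know of no simpler proof in the
literature.

This paper replaces those steps by a single lemma. Consider an eigenvector
whose eigenvalue has modulus at least one. At an entry of largest modulus,
all the terms being averaged must coincide. The term with the same
individual and the same topic shows that the eigenvalue is $1$, which leads
to convergence. The terms with the same topic give consensus, and the terms
with the same individual give structural balance. The lemma also yields the
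test for dependent topics, when applied to the difference between the true
limit and a proposed one. The only result we import is that a linear map on
a finite-dimensional space has exponentially decaying powers if its
eigenvalues lie in the open unit disc.

The ingredients are classical. Spreading an entry of largest modulus along
a graph is the standard argument for diagonally dominant matrices; see
Taussky \cite{taussky}, and Shivakumar and Chew \cite{shivakumar} for
reducible matrices. The use of bounded orbits to separate the kernel of
$\mat A-\mat I$ from its range is familiar from the mean ergodic theorem.
The closest argument that we know in opinion dynamics is due to Shi,
Altafini and Baras \cite[proof of Theorem~1(ii)]{shi}. For one topic on an
undirected signed graph, they obtain convergence from symmetry and
Ger\v{s}gorin's theorem, and then read structural balance off a nonzero
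limit. They use a separate recursion for directed graphs, and a gauge
transformation with a standard consensus theorem for balanced ones. Our
contribution is to run the largest-entry argument on individuals and topics
directly, in a form that proves all three parts of the result of \cite{ye}.

Section~\ref{sec:background} sets out the model and
Section~\ref{sec:main} states the results. An example follows in
Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.
Complete proofs are in the Appendix.

\section{Background and Formal Problem Statement}\label{sec:background}

The individuals are indexed by $\I=\{1,\dots,n\}$ and the topics by
$\J=\{1,\dots,m\}$. A vector $\vect z\in\mathbb{C}^{nm}$ has entries
$z_i^p$, with $i\in\I$ and $p\in\J$, and norm
$\|\vect z\|=\max_{i,p}|z_i^p|$. The identity matrix is $\mat I$, and
$\sgn$ is the sign function, with $\sgn(0)=0$. A row-stochastic matrix has
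nonnegative entries and unit row sums.

\subsection{Graph Theory}

The graph $\mathcal{G}[\mat C]$ of a real square matrix $\mat C$ has an
edge from $q$ to $p$ whenever $c_{pq}\neq0$, and $\mat C$ is irreducible if
this graph is strongly connected. A \emph{signature} of $\mat C$ is a
vector $\vect\sigma$ with entries $\pm1$ such that
\begin{equation}\label{eq:signature}
\sgn(c_{pq})=\sigma_p\sigma_q\quad\text{whenever } c_{pq}\neq0.
\end{equation}
A signature thus splits the nodes into two camps, one possibly empty, with
positive edges inside the camps and negative edges across. The graph is
\emph{structurally balanced} if a signature exists, and structurally
unbalanced otherwise.

\subsection{The Multi-Dimensional DeGroot Model}

Let $x_i^p(t)\in\mathbb{R}$ be the opinion of individual $i$ on topic $p$
at time $t=0,1,\dots$. Given an influence matrix $\mat W=[w_{ij}]$ and real
logic matrices $\mat C_i=[c_{pq,i}]$, the update rule of \cite{ye} is
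\begin{equation}\label{eq:model}
x_i^p(t+1)=\sum_{j\in\I}\sum_{q\in\J}w_{ij}\,c_{pq,i}\,x_j^q(t).
\end{equation}
We abbreviate it to $\vect x(t+1)=\mat A\vect x(t)$. Topic $p$
\emph{reaches a consensus at} $\alpha_p$ if $x_i^p(t)\to\alpha_p$ for every
$i\in\I$. The next two assumptions are in force everywhere below.

\begin{assumption}\label{as:C}
Each logic matrix satisfies $c_{pp,i}>0$ and $\sum_q|c_{pq,i}|=1$ for every
topic $p$.
\end{assumption}

\begin{assumption}\label{as:W}
The matrix $\mat W$ is row-stochastic and irreducible, and its diagonal
entries are positive.
\end{assumption}

\subsection{Objective Statement}

Two more hypotheses are imposed in \cite{ye}. One concerns the eigenvalues
of the $\mat C_i$ and is redundant (Remark~\ref{rem:spectrum}). The other
is the following, which our theorems do not require.

\begin{assumption}\label{as:pattern}
The matrices $\mat C_1,\dots,\mat C_n$ have their nonzero entries in the
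same positions.
\end{assumption}

\begin{objective}
Give a self-contained proof of Theorems~2--5 of \cite{ye}, in a form that
needs only Assumptions~\ref{as:C} and~\ref{as:W}.
\end{objective}

To allow different zero patterns, we pool the graphs of the individuals,
much as \cite{liu} pools graphs over time.

\begin{definition}[Closed Set]
Topic $p$ \emph{depends on} topic $q$ if $c_{pq,i}\neq0$ for at least one
$i$. A set of topics is \emph{closed} if it contains every topic on which
one of its members depends. The logic matrices are \emph{jointly
irreducible} if $\J$ is the only nonempty closed set.
\end{definition}

Joint irreducibility says that the union of the graphs
$\mathcal{G}[\mat C_i]$ is strongly connected. It holds as soon as one
$\mat C_i$ is irreducible.

\begin{definition}[\cite{ye}]
There are \emph{competing logical interdependencies} on topic $p$ if
$c_{pq,i}\,c_{pq,j}<0$ for some topic $q$ and individuals $i,j$.
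\end{definition}

\section{Main Results}\label{sec:main}

We treat the existence of the limit first and its shape second.

\subsection{Convergence}

The following statement contains \cite[Theorem~2]{ye}.

\begin{theorem}\label{thm:convergence}
Under Assumptions~\ref{as:C} and~\ref{as:W}, every solution of
\eqref{eq:model} converges exponentially fast. Its limit $\vect x^*$
depends linearly on $\vect x(0)$ and satisfies $\mat A\vect x^*=\vect x^*$.
A solution that starts in $[-1,1]^{nm}$ stays there.
\end{theorem}

\begin{remark}\label{rem:spectrum}
The case $n=1$ shows that the powers of each $\mat C_i$ converge. Hence its
eigenvalues other than $1$ lie in the open unit disc, and the eigenvalue
$1$, if present, is semi-simple. These are the spectral conditions in
\cite[Assumption~1]{ye}.
\end{remark}

\subsection{Consensus and Disagreement of Each Topic}

We start with belief systems that have no cascade structure.

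\begin{theorem}\label{thm:irreducible}
Let Assumptions~\ref{as:C} and~\ref{as:W} hold, and let the logic matrices
be jointly irreducible. Then every topic $p$ reaches a consensus
exponentially fast, at some value $\alpha_p$.
\begin{enumerate}
\item If $\mat C_1,\dots,\mat C_n$ have a common signature $\vect\sigma$,
then $\alpha_p=a\sigma_p$ for all $p$, where $a$ is a linear function of
$\vect x(0)$ that is not identically zero.
\item If they have no common signature, then $\alpha_p=0$ for all $p$.
\end{enumerate}
\end{theorem}

With a common zero pattern, this becomes Theorem~3 and Corollary~1 of
\cite{ye}.

\begin{corollary}\label{cor:irreducible}
Let Assumptions~\ref{as:C}--\ref{as:pattern} hold, with irreducible
$\mat C_i$ and $\vect x(0)\in[-1,1]^{nm}$. Then every topic $p$ reaches a
consensus exponentially fast, at some $\alpha_p\in[-1,1]$.
\begin{enumerate}
\item Without competing logical interdependencies, structurally balanced
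$\mathcal{G}[\mat C_i]$ give $\alpha_p=\alpha_q$ for $p,q$ in the same camp
and $\alpha_p=-\alpha_q$ for $p,q$ in opposite camps. These values are
nonzero for almost every $\vect x(0)$.
\item Without competing logical interdependencies, structurally unbalanced
$\mathcal{G}[\mat C_i]$ give $\alpha_p=0$ for all $p$.
\item Competing logical interdependencies on any topic give $\alpha_p=0$
for all $p$.
\end{enumerate}
\end{corollary}

In the reducible case, split the union of the graphs
$\mathcal{G}[\mat C_i]$ into strongly connected components. A closed
component evolves on its own and is covered by
Theorem~\ref{thm:irreducible}. Any other component, called \emph{open} in
\cite{ye}, has no nonempty closed subset, since strong connectivity would
make such a subset the whole component. This property is all that we need.

\begin{theorem}\label{thm:cascade}
Let Assumptions~\ref{as:C} and~\ref{as:W} hold, and let $\K\subseteq\J$
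have no nonempty closed subset. Let $\tilde\K$ consist of the topics
outside $\K$ on which some topic of $\K$ depends, and suppose that each
$q\in\tilde\K$ reaches a consensus at $\alpha_q$. Let $\phi_k$, $k\in\K$,
be real numbers. Then every $k\in\K$ reaches a consensus at $\phi_k$ if and
only if
\begin{equation}\label{eq:test}
\phi_k\sum_{q\neq k}|c_{kq,i}|
=\sum_{r\in\K\setminus\{k\}}c_{kr,i}\,\phi_r
+\sum_{q\in\tilde\K}c_{kq,i}\,\alpha_q
\end{equation}
for all $k\in\K$ and $i\in\I$. In particular, \eqref{eq:test} has at most
one solution, whose entries lie in $[-1,1]$ if $\vect x(0)\in[-1,1]^{nm}$.
\end{theorem}

Under Assumption~\ref{as:pattern}, an open component $\K$ with at least two
topics gives \cite[Theorem~5]{ye}. For an open component $\K=\{p\}$, the
sum on the left of \eqref{eq:test} is then positive for every $i$, and the
test reads
\[
\phi_p=\frac{\sum_{q\in\tilde\K}c_{pq,i}\,\alpha_q}
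{\sum_{q\in\tilde\K}|c_{pq,i}|}\quad\text{for all } i\in\I.
\]
This is \cite[Theorem~4]{ye}. The special cases in
\cite[Corollaries~2 and~3]{ye} take the following form.

\begin{corollary}\label{cor:cascade}
Add Assumption~\ref{as:pattern} to the hypotheses of
Theorem~\ref{thm:cascade}.
\begin{enumerate}
\item If $\alpha_q=0$ for all $q\in\tilde\K$, every topic of $\K$ reaches a
consensus at $0$.
\item If the rows of $\mat C_i$ indexed by $\K$ are the same for all $i$,
every topic of $\K$ reaches a consensus.
\item If $\K=\{p\}$, $\tilde\K=\{q\}$ and $\alpha_q\neq0$, then $p$ reaches
a consensus exactly when there are no competing logical interdependencies
on $p$.
\item If $\K=\{p\}$ and there is a number $\kappa$ with
$\sgn(c_{pq,i})\,\alpha_q=\kappa$ for all $q\in\tilde\K$ and $i\in\I$, then
$p$ reaches a consensus at $\kappa$.
\end{enumerate}
\end{corollary}

The condition $\alpha_q\neq0$ in Item~3) is not written in
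\cite[Corollary~2]{ye}, but Item~1) shows that it is needed.

\subsection{Discussion and Social Interpretations}

The proof has a direct reading. At equilibrium, the strongest opinion in
the network can keep its strength only if everything that feeds it supports
it fully. The holder's neighbours must share that opinion, and so must
their neighbours, until the whole population does. Each premise of the
topic must be held just as strongly, with the sign that the logic requires.
Under joint irreducibility this reasoning reaches every topic, so any
conflict of signs forces all opinions to zero. In a cascade it travels from
conclusions to premises only, which leaves room for disagreement on the
more weakly held conclusions.

\section{An Example}\label{sec:example}

Theorem~\ref{thm:cascade} assumes a consensus on $\tilde\K$. It is
conjectured in \cite[Remark~3]{ye} that this is also necessary for an open
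component $\K$ to reach a consensus. The following example shows
disagreement arising, and shows that the conjecture needs a further
hypothesis. Take $n=2$, any $\mat W$ satisfying Assumption~\ref{as:W}, and
\[
\mat C_i=\begin{bmatrix}
1&0&0&0\\
s_i/2&1/2&0&0\\
-s_i/2&0&1/2&0\\
0&1/4&1/4&1/2
\end{bmatrix},\qquad s_i=(-1)^i.
\]
Assumptions~\ref{as:C} and~\ref{as:pattern} hold. For almost every
$\vect x(0)$, Topic~1 reaches a nonzero consensus by
Theorem~\ref{thm:irreducible}. Topics~2 and~3 then end in disagreement by
Corollary~\ref{cor:cascade}, Item~3).

Now write $\vect y_p=[x_1^p,x_2^p]^\top$. At each step the sum
$\vect y_2+\vect y_3$ is multiplied by $\mat W/2$, so it tends to zero. The
limit of $\vect y_4$ therefore satisfies
$\vect y_4^*=\mat W\vect y_4^*/2$ and vanishes. Topic~4 thus reaches a
consensus although neither of its premises does. The example relies on an
exact cancellation and does not decide the conjecture for generic weights.

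\section{Conclusion}\label{sec:conclusion}

The convergence theorem and the consensus criteria of \cite{ye} follow from
the equality case of one averaging inequality. Only Assumptions~\ref{as:C}
and~\ref{as:W} are needed, provided that irreducibility and structural
balance are taken jointly over the individuals. The argument works with
eigenvectors of a fixed matrix, so it does not cover time-varying networks
of the kind studied in \cite{liu}, and it gives no explicit convergence
rate.

\appendix

All three theorems rest on the next lemma.

\begin{lemma}\label{lem:max}
Let $\vect z\in\mathbb{C}^{nm}$ be nonzero, and let $\PP$ be the nonempty
set of topics $p$ such that $|z_i^p|=\|\vect z\|$ for some $i$. Suppose
that $\lambda\in\mathbb{C}$, $|\lambda|\geq1$, and
$(\mat A\vect z)_i^p=\lambda z_i^p$ for all $i\in\I$ and $p\in\PP$. Then
\begin{enumerate}
\item $\lambda=1$;
\item for each $p\in\PP$, the entries $z_1^p,\dots,z_n^p$ have a common
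value $\zeta_p$;
\item $\PP$ is closed, and $\zeta_p=\sgn(c_{pq,i})\,\zeta_q$ whenever
$p\in\PP$ and $c_{pq,i}\neq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any pair $(i,p)$ with $|z_i^p|=\|\vect z\|$. Dividing its equation by
$\lambda z_i^p$ gives
\[
1=\sum_{j,q}w_{ij}|c_{pq,i}|\cdot
\frac{\sgn(c_{pq,i})\,z_j^q}{\lambda z_i^p}.
\]
The weights $w_{ij}|c_{pq,i}|$ are nonnegative and sum to $1$, and each
fraction has modulus at most $1$. Every fraction with positive weight must
then have real part $1$, and hence equal $1$. That is,
\begin{equation}\label{eq:key}
\sgn(c_{pq,i})\,z_j^q=\lambda z_i^p
\quad\text{whenever } w_{ij}\,c_{pq,i}\neq0.
\end{equation}
Since $w_{ii}>0$ and $c_{pp,i}>0$, we may make three substitutions.

\emph{Item 1):} Put $j=i$ and $q=p$ to get $\lambda=1$.

\emph{Item 2):} Put $q=p$ to get $z_j^p=z_i^p$ whenever $w_{ij}>0$. The
entry $z_j^p$ then has largest modulus too, so the step can be repeated
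from $j$. As $\mat W$ is irreducible, it reaches every individual. In
particular, \eqref{eq:key} holds for all $i\in\I$ and $p\in\PP$.

\emph{Item 3):} Put $j=i$ to get $\sgn(c_{pq,i})\,z_i^q=\zeta_p$ whenever
$p\in\PP$ and $c_{pq,i}\neq0$. Then $|z_i^q|=\|\vect z\|$, so $q\in\PP$ and
$z_i^q=\zeta_q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convergence}}

The absolute row sums of $\mat A$ equal $1$, so
$\|\mat A\vect u\|\leq\|\vect u\|$ for all $\vect u\in\mathbb{C}^{nm}$.
Hence all orbits are bounded and $[-1,1]^{nm}$ is invariant.

The subspace $\mathcal{R}=(\mat A-\mat I)\mathbb{C}^{nm}$ is invariant
under $\mat A$. Suppose that it contains an eigenvector
$\vect z=\mat A\vect u-\vect u$ whose eigenvalue has modulus at least $1$.
Lemma~\ref{lem:max} gives $\mat A\vect z=\vect z$, so the orbit
$\mat A^t\vect u=\vect u+t\vect z$ is unbounded, a contradiction. All
eigenvalues of $\mat A$ on $\mathcal{R}$ therefore lie in the open unit
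disc, and the increments
\[
\vect x(t+1)-\vect x(t)=\mat A^t(\mat A-\mat I)\vect x(0)
\]
decay exponentially. Summing them shows that $\vect x(t)$ converges
exponentially fast. The limit $\vect x^*=\lim_t\mat A^t\vect x(0)$ is
linear in $\vect x(0)$ and fixed by $\mat A$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:irreducible}}

If $\vect x^*=\vect 0$, every topic reaches a consensus at $0$. Otherwise,
apply Lemma~\ref{lem:max} to $\vect z=\vect x^*$ with $\lambda=1$. The set
$\PP$ is nonempty and closed, so $\PP=\J$. In either case, each topic $p$
reaches a consensus at a real number $\alpha_p$ of modulus
$\|\vect x^*\|$, and
\begin{equation}\label{eq:signs}
\alpha_p=\sgn(c_{pq,i})\,\alpha_q\quad\text{whenever } c_{pq,i}\neq0.
\end{equation}
The convergence is exponential by Theorem~\ref{thm:convergence}. If
$\vect x^*\neq\vect 0$, then \eqref{eq:signs} makes the signs of the
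$\alpha_p$ a common signature. This proves Item~2).

Now let $\vect\sigma$ be any common signature. By \eqref{eq:signature} and
\eqref{eq:signs}, $\sigma_p\alpha_p=\sigma_q\alpha_q$ whenever $p$ depends
on $q$. By joint irreducibility, $a=\sigma_p\alpha_p$ is the same for all
$p$, and by Theorem~\ref{thm:convergence} it is linear in $\vect x(0)$.
Since $c_{pq,i}\sigma_q=|c_{pq,i}|\sigma_p$, the initial state
$x_i^p(0)=\sigma_p$ is fixed by $\mat A$. It gives $a=1$, which proves
Item~1). \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:irreducible}}

In Item~1), the $\mat C_i$ have the same zeros and the same signs, so a
signature of one is a signature of all. Theorem~\ref{thm:irreducible}
applies, and $a$ vanishes only on a hyperplane. In Items~2) and~3) there is
no common signature, because one would balance every
$\mathcal{G}[\mat C_i]$ and give $c_{pq,i}\,c_{pq,j}\geq0$ throughout. The
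bound $|\alpha_p|\leq1$ comes from Theorem~\ref{thm:convergence}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cascade}}

Form $\vect u$ from $\vect x^*$ by replacing every opinion on each topic
$k\in\K$ with $\phi_k$. We must show that $\vect u=\vect x^*$ exactly when
\eqref{eq:test} holds. In $\vect u$, the individuals agree on each topic of
$\K\cup\tilde\K$. Since $\mat W$ has unit row sums,
\[
(\mat A\vect u)_i^k=\sum_{r\in\K}c_{kr,i}\,\phi_r
+\sum_{q\in\tilde\K}c_{kq,i}\,\alpha_q\quad\text{for } k\in\K.
\]
As $\sum_{q\neq k}|c_{kq,i}|=1-c_{kk,i}$, condition \eqref{eq:test} says
precisely that $(\mat A\vect u)_i^k=u_i^k$ for all $i\in\I$ and $k\in\K$.

\emph{Necessity:} If $\vect u=\vect x^*$, then $\mat A\vect u=\vect u$.

\emph{Sufficiency:} If \eqref{eq:test} holds, then
$\vect z=\vect x^*-\vect u$ satisfies $(\mat A\vect z)_i^k=z_i^k$ for all
$i\in\I$ and $k\in\K$, and vanishes on the topics outside $\K$. Were
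$\vect z$ nonzero, its set $\PP$ would lie in $\K$, and
Lemma~\ref{lem:max} would make $\PP$ a nonempty closed subset of $\K$.
Hence $\vect z=\vect 0$.

Any solution of \eqref{eq:test} thus consists of entries of $\vect x^*$.
This gives uniqueness and, by Theorem~\ref{thm:convergence}, the stated
bound. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:cascade}}

In Item~1), $\phi_k=0$ solves \eqref{eq:test}, and in Item~4),
$\phi_p=\kappa$ does. In Item~3), the test is
$\phi_p=\sgn(c_{pq,i})\,\alpha_q$ for all $i$, which is solvable exactly
when these nonzero signs agree. In Item~2), the equations do not vary with
$i$, so \eqref{eq:test} is a square linear system. Its homogeneous version
is the test for $\vect x(0)=\vect 0$, which has only the zero solution by
Theorem~\ref{thm:cascade}. The system is therefore solvable.
\hfill$\square$

\end{document}
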